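# A sharp worst-case efficiency bound for marginal regression with networks learned from the same data

Claude

*Autonomous unpublished manuscript*

## SUMMARY

In marginal regression for networked data, a dependence structure learned from an independent pilot study may be treated as fixed, whereas one learned from the study itself may not. This paper determines what the absence of the pilot costs. Suppose that a learning algorithm, possibly unstable and inconsistent, would deliver information at least $I_k$ per subject if trained on a pilot of size $k$. For linear marginal models with a common design and an unrestricted number of nodes, we find the smallest mean squared error that any estimator based on $n$ subjects can guarantee. It is exactly the reciprocal of the least area under an absolutely monotone sequence lying above $I_0,\ldots,I_{n-1}$. Repeated sample splitting, with training sizes given by a linear programme, attains it. In particular, a pilot of size $k$ can always be dispensed with at no cost if and only if $k\le(n-1)/2$. The lower bound persists for binary responses with the logistic link, and under moment conditions the upper bound holds asymptotically for general links and designs. The least favourable networks are very large, but the threshold of one half already appears in a star whose size is proportional to $n$.

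*Some key words:* Absolutely monotone sequence; Cross-fitting; Estimating function; Godambe information; Learning curve; Minimax bound; Pilot study.

## 1. INTRODUCTION

Responses measured at the nodes of a network are correlated, and regression coefficients are estimated more precisely if this dependence is used. Generalized estimating equations (Liang & Zeger, 1986) and quadratic inference functions (Qu et al., 2000) use it through a working structure that need not be correct. Zhou & Song (2016) brought network topology into this framework, taking an adjacency matrix from an expert or learning it from separate data. They closed by noting that pilot data are often unavailable, and that learning the network from the data under analysis may call for some adjustment. We ask how large the adjustment must be, if the estimator may be chosen freely.

When the network and the distribution are fixed and the learned structure converges, no first-order adjustment is needed, and a consistent covariance estimate gives the efficiency bound of Chamberlain (1987). Network studies are often far from this limit. The example of Zhou & Song (2016) has 56 nodes and 161 subjects, and their simulations include more nodes than subjects. The quality of the learned network can then still depend strongly on the number of subjects used to learn it.

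The usual substitute for a pilot is cross-fitting (Schick, 1986; Chernozhukov et al., 2018). Most guarantees for reusing the data assume that the learned object converges or is stable (Chen et al., 2022; Fava, 2025); see Young & Shah (2024) and Zhou & Zhang (2026) on learned covariance weights. Otherwise the folds can be correlated (Bengio & Grandvalet, 2004; Jiang et al., 2022; Fava, 2026). Sequential fitting avoids the correlation by training each subject's weights on earlier subjects only (Blum et al., 1999; Luedtke & van der Laan, 2016). These results concern particular estimators. They leave open whether the loss relative to a pilot is a defect of those estimators or a limit on all of them.

We answer this question in the minimax sense, for linear marginal models with a common design and any number of nodes. The answer is an explicit functional of the learning curve, exact at every sample size. An average of sample-splitting estimators achieves it for every algorithm, and there are models in which no estimator does better. Thus half a pilot is free, and no more. Sequential fitting is minimax precisely when the curve is absolutely monotone, and repeated half-sampling is minimax when it is nondecreasing and concave and $n$ is odd. The variance associated with $K$-fold cross-fitting cannot be guaranteed by any method when $K\ge3$; in large samples the best guarantee is larger by the factor $K(1-1/K)^{K-1}$.

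The upper bound rests on the decomposition of Hoeffding (1948). The lower bound borrows the idea of secret sharing from cryptography (Shamir, 1979; Feige et al., 1994) and realizes it inside a marginal model. The example in § 4 is related to the classical advantage of averaging over distinct units in sampling with replacement (Basu, 1958).

## 2. FRAMEWORK

### 2·1. *Estimating functions*

Let $z_i=(y_i,x_i)$ $(i=1,\ldots,n)$ be independent with distribution $P$, where $y_i$ holds the responses at $m$ nodes and $x_i$ is an $m\times p$ matrix with rows $x_{ij}^{\rm T}$. The model specifies only the marginal means, $E(y_{ij}\mid x_i)=\mu(x_{ij}^{\rm T}\beta_0)$.

A working structure $\theta$ determines a weight matrix $W_\theta$ and the estimating function $g(z;\beta,\theta)=\dot\mu^{\rm T}W_\theta(y-\mu)$. For instance, $\theta$ may be a weighted graph, or a combination of an adjacency matrix and a sample covariance matrix. Linear combinations of the components of an extended score are also allowed, since we use only that
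$$E\{g(z;\beta_0,\theta)\}=0\quad\text{for every }\theta. \tag{1}$$
Let $H_\theta=-E\{\partial g(z;\beta_0,\theta)/\partial\beta^{\rm T}\}$ be nonsingular, and write $\varphi_\theta(z)=H_\theta^{-1}g(z;\beta_0,\theta)$ for the influence function. Then $E|\varphi_\theta(z)|^2$ is the trace of the inverse Godambe information, the tuning criterion of Zhou & Song (2016).

We speak of the common-design linear model when $\mu$ is the identity and $x_i=x$ is fixed. There $\varphi_\theta(z)=w^{\rm T}y-\beta_0$, with $w=W_\theta x(x^{\rm T}W_\theta x)^{-1}$. If $p=1$, every vector $w$ with $w^{\rm T}x=1$ arises in this way, from the positive-definite matrix $W=ww^{\rm T}+{\rm Id}-xx^{\rm T}/(x^{\rm T}x)$.

### 2·2. *Learning curves*

A learner is a collection of measurable, possibly randomized, maps $\theta_k(z_1,\ldots,z_k)$ $(k=0,\ldots,n-1)$ into working structures. The case $k=0$ represents prior knowledge, such as an expert's network. With $z_0$ a new subject, put
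$$V_k=V_k(P)=E\,|\varphi_{\theta_k(z_1,\ldots,z_k)}(z_0)|^2 .$$
In the common-design linear model, a study of $n$ subjects that takes its weights from an independent pilot of size $k$ has mean squared error exactly $V_k/n$.

A learning curve is a vector $I=(I_0,\ldots,I_{n-1})$ of nonnegative numbers, not all zero. We call $P$ compatible with $I$ if $V_k(P)\le1/I_k$ whenever $I_k>0$. Setting $I_k=0$ means that nothing is assumed about pilots of size $k$.

A sequence $F(0),\ldots,F(n-1)$ is absolutely monotone if it and all its forward differences are nonnegative. Equivalently, $F(k)=\sum_d b_d\binom kd$ with every $b_d\ge0$, and then $\sum_kF(k)=\sum_db_d\binom n{d+1}$. Define
$$J=J(I)=\min\Big\{\sum_{k=0}^{n-1}F(k):\ F\text{ absolutely monotone},\ F(k)\ge I_k\text{ for all }k\Big\}. \tag{2}$$
Call a nonnegative vector $\lambda=(\lambda_0,\ldots,\lambda_{n-1})$ an allocation if
$$\sum_{k=0}^{n-1}\lambda_k\binom kd\le\binom n{d+1}\qquad(d=0,\ldots,n-1). \tag{3}$$
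By linear programming duality, $J$ is also the maximum of $\sum_k\lambda_kI_k$ over allocations.

One may read $\lambda_k$ as the number of subjects credited with a pilot of size $k$. Each of them forms $\binom kd$ sets of size $d+1$ with members of its pilot, and (3) says that the sample contains enough such sets.

## 3. PROPOSED METHOD AND EFFICIENCY BOUND

### 3·1. *Repeated splitting*

Let $U_k$ be the average of $\varphi_{\theta_k(z_S)}(z_i)$ over all ordered sets $S$ of $k$ subjects, all $i\notin S$ and the internal randomness of the learner.

**THEOREM 1.** *Assume* (1). *Let $\lambda$ be an allocation, and let $a$ be a probability vector such that $\lambda_k>0$ and $V_k<\infty$ whenever $a_k>0$. Then $\sum_ka_kU_k$ has mean zero and*
$$E\Big|\sum_ka_kU_k\Big|^2\le\sum_{k:a_k>0}\frac{a_k^2V_k}{\lambda_k}. \tag{4}$$
*If $\lambda$ is optimal for $I$ and $a_k=\lambda_kI_k/J$, the right-hand side is at most $1/J$ for every compatible $P$.*

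In the common-design linear model, $\hat\beta=\beta_0+\sum_ka_kU_k$ is an estimator. It is obtained by drawing a training size $k$ with probability $a_k$, learning $w$ on a random set of that size, averaging $w^{\rm T}y_i$ over the other subjects, and averaging over the draws. It is unbiased, and with optimal weights its mean squared error is at most $1/J$. All proofs are in the Appendix.

### 3·2. *Lower bound*

The estimator above treats the learner as a black box and knows nothing about $P$. Nevertheless its guarantee cannot be improved, even by a method designed for the model at hand. Let $\Phi$ be the standard normal distribution function.

**THEOREM 2.** *Fix $n$, a learning curve $I$ and $\epsilon>0$. There exist a number of nodes $m$, a common design $x\in\{0,1\}^m$, a learner and a family $\mathcal P$ of distributions on a bounded subset of $\mathbb R^m$ with the following properties. Every $P\in\mathcal P$ satisfies $E(y)=x\beta(P)$ and is compatible with $I$. Every estimator $\check\beta$ based on $n$ subjects, possibly randomized and possibly depending on $\mathcal P$, satisfies*
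$$\sup_{P\in\mathcal P}E\{\check\beta-\beta(P)\}^2\ge\frac{1-\epsilon}{J}, \tag{5}$$
$$\inf_{P\in\mathcal P}{\rm pr}\{|\check\beta-\beta(P)|\le t\}\le2\Phi(tJ^{1/2})-1+\epsilon\qquad(t>0). \tag{6}$$

Together, Theorems 1 and 2 show that $1/J$ is the exact worst-case value of the minimax risk, over common-design linear models and learners with learning curve $I$.

In the construction each subject carries a random label. To every set of $d+1$ labels is attached one measurement of $\beta$ with precision $b_d$, masked so that it can be read only when all $d+1$ labels are present. A new subject completes $\binom kd$ such sets with a pilot of size $k$, whereas $n$ subjects complete $\binom n{d+1}$ in all. The masks are arranged so that removing them is a linear estimating function, unbiased whatever the weights. This takes a number of nodes at least exponential in $n$; § 4 gives a much smaller example.

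The bound is not special to continuous responses.

**COROLLARY 1.** *Let $\mu$ be continuously differentiable near zero, with $0<\mu(0)<1$ and $\mu'(0)>0$; the logistic function is an example. Theorem 2 remains true with binary responses satisfying $E(y_j)=\mu\{x_j\beta(P)\}$, where $x\in\{0,\delta\}^m$ for some $\delta>0$.*

### 3·3. *Choice of the training size*

The programme (2) can be solved explicitly in the main cases. Put
$$c_{n,k}=\max_{0\le d\le k}\,(d+1)\binom kd\Big/\binom{n-1}d .$$

**COROLLARY 2.** (i) *Suppose that $I_k>I_0\ge0$ for one $k\ge1$, and that all other entries of $I$ vanish. Then*
$$J=n\{I_0+(I_k-I_0)/c_{n,k}\}.$$
*Moreover, $c_{n,k}=1$ if and only if $k\le(n-1)/2$. If $k/n\to\rho<1$, then $c_{n,k}\to c(\rho)=\max_{d\ge0}(d+1)\rho^d$.*

(ii) *If $n$ is odd and $I$ is nondecreasing and concave, then $J=nI_{(n-1)/2}$, attained by $U_{(n-1)/2}$.*

(iii) *Always $J\ge\sum_kI_k$, with equality if and only if $I$ is absolutely monotone.*

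Part (i) describes the hybrid of an expert's network and a learned one. Only the fraction $1/c_{n,k}$ of the gain that a pilot would bring can be guaranteed without it. A minimax choice of the weight on the expert's network is
$$a_0=\frac{(c_{n,k}-1)I_0}{(c_{n,k}-1)I_0+I_k}.$$
If $I_0>0$, this weight is positive as soon as $k>(n-1)/2$, although the learned network has the better guarantee.

With $I_0=0$, the minimax risk is $c_{n,k}$ times the risk $1/(nI_k)$ guaranteed with a pilot. Cross-fitting with $K$ folds has $\rho=1-1/K$, for which $c(\rho)=K(1-1/K)^{K-1}$. Table 1 gives this factor and the coverage bound implied by (6). For leave-one-out fitting $c_{n,n-1}=n$, so the guarantee is no better than that of a single subject equipped with a pilot.

Table 1. *Limiting worst-case variance factor for training fraction $1-1/K$, and upper bound on the guaranteed coverage of any interval of half-length $1{\cdot}96(nI_k)^{-1/2}$, however centred*

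| $K$ | 2 | 3 | 5 | 10 |
|---|---|---|---|---|
| Variance factor | 1 | 1·33 | 2·05 | 3·87 |
| Coverage | 0·95 | 0·91 | 0·83 | 0·68 |

Part (i) also gives the adjustment needed for a variance estimate. In the common-design linear model with $p=1$ and $k\le n-2$, the sample variance of $w^{\rm T}y_i$ among held-out subjects is unbiased for $V_k$. Multiplied by $c_{n,k}/n$, it is conservative in expectation for the variance of $U_k$. By Theorem 2, no smaller multiplier has this property in general.

The same formula prices a pilot in subjects. In large samples, $N$ subjects are guaranteed to match a study of size $n$ with a pilot of size $n$ when $\max_{j\ge1}j(n/N)^j\le1$. The number needed is therefore $3^{1/3}n\approx1{\cdot}44n$.

Part (ii) says that, under diminishing returns, repeated half-sampling is minimax and requires no further knowledge of the curve. In part (iii), $\sum_kI_k$ is the information guaranteed by sequential fitting with inverse-variance weights. That method therefore achieves the minimax guarantee exactly for the absolutely monotone curves.

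### 3·4. *Asymptotic properties for general links*

For a general link and random covariates, $\varphi_\theta$ involves unknown quantities. Use $v=\lceil n^{2/3}\rceil$ auxiliary subjects, a vanishing fraction of the total, to compute an initial estimate $\tilde\beta$. Let $\hat H_\theta$ be the average of $-\partial g(z;\tilde\beta,\theta)/\partial\beta^{\rm T}$ over them. Put $D_\theta=\hat H_\theta^{-1}$ if this inverse exists and has norm at most $\log n$, and $D_\theta=0$ otherwise.

Independently for $r=1,\ldots,B$, draw a size $k_r$ from $a$ and a random ordered training set $S_r$ of that size. Let $\theta^{(r)}$ be the structure learned from it, and define
$$\hat\beta=\tilde\beta+\frac1B\sum_{r=1}^B\frac1{n-k_r}\sum_{i\notin S_r}D_{\theta^{(r)}}\,g(z_i;\tilde\beta,\theta^{(r)}). \tag{7}$$

**THEOREM 3.** *Let $p$ be fixed, and let $m$, $P$, the learner, $a$, $\lambda$ and $B$ depend on $n$. Under Conditions* A1–A4 *in the Appendix,*
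$$\hat\beta-\beta_0=\sum_ka_kU_k+o_{\rm p}(n^{-1/2}),$$
*where the leading term has mean zero and obeys* (4).

The conditions restrict moments and the range of the learner, but not its convergence or stability. If the training fractions stay away from one, $B$ may tend to infinity arbitrarily slowly.

## 4. EXAMPLE: A STAR NETWORK

Consider a hub and $m$ leaves. Each subject activates one leaf $u$, chosen uniformly, and the responses are
$$y_0=t_u+\sigma e,\qquad y_j=1(u=j)-1/m\quad(j=1,\ldots,m),$$
where $e$ is an independent standard normal variable and $\sigma\ge0$ is known. The hub has mean $\beta=m^{-1}\sum_jt_j$ and the leaves have mean zero. Let $\mathcal P_m$ consist of all such distributions with $m^{-1}\sum_j(t_j-\beta)^2\le1$.

A natural learner fits one edge weight per leaf. Suppose that $n_j$ pilot subjects activate leaf $j$, that their hub responses average $\bar y_{0j}$, and that $\bar y_0$ is the overall pilot average at the hub. Set
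$$\hat t_j=s_j\bar y_0+(1-s_j)\bar y_{0j},\qquad s_j=\sigma^2/(\sigma^2+n_j),$$
with $s_j=1$ if $n_j=0$, and take $w^{\rm T}y=y_0-\sum_j\hat t_jy_j$. Write $s(\alpha)=E\{\sigma^2/(\sigma^2+N)\}$, where $N$ is Poisson with mean $\alpha$ and $0/0=1$.

**THEOREM 4.** *Let $n/m\to\alpha\in(0,\infty)$ and $k/n\to\rho\in(0,1)$. Then*
$$\limsup_n\sup_{\mathcal P_m}V_k\le\sigma^2+s(\rho\alpha),\qquad \liminf_n\ \inf_{\check\beta}\sup_{\mathcal P_m}nE(\check\beta-\beta)^2\ge\frac{\alpha s(\alpha)}{1-s(\alpha)},$$
*where the infimum is over all estimators. If $\rho>(1+\sigma^2)/(2+\sigma^2)$, the second bound exceeds the first for all small $\alpha$.*

Hence, for every $\rho>1/2$, there is a model with a number of nodes proportional to $n$ in which no estimator matches a pilot of size $\rho n$.

When $\sigma=0$, the two bounds are $\exp(-\rho\alpha)$ and $\alpha/(\exp\alpha-1)$. The limiting learning curve $\exp(\rho\alpha)$ is absolutely monotone, and its area over $0\le\rho\le1$ is the reciprocal of the second bound, in agreement with (2). Taking $\alpha=1/(1-\rho)$ makes the ratio of the bounds exceed $\exp(-1)/(1-\rho)$, which is asymptotic to $c(\rho)$ as $\rho\to1$.

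## 5. DISCUSSION

The bound $1/J$ is what the learning curve and the marginal mean model guarantee by themselves. In a particular model more may be possible. Suppose, for instance, that the residual vectors are centrally symmetric and that the learner is unaffected by reversing the sign of any one of them. The summands of $U_{n-1}$ are then uncorrelated, and every subject can be credited with a pilot of size $n-1$. Theorem 2 shows that some assumption beyond the mean model is needed for such a conclusion.

Theorems 1 and 3 use the marginal model only through (1). They therefore apply equally to learned control variates and to covariate adjustment in randomized trials, subject to the stated conditions.

Several questions remain. Our upper bounds concern second moments, and we do not claim asymptotic normality. The optimal weights depend on the curve, except in cases such as a single training size or Corollary 2(ii), and we have not studied their estimation. Finally, § 4 shows that a price is paid when $m/n$ is bounded, but its exact value as a function of $m/n$ is not determined here.

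## APPENDIX

The following conditions are used only in Theorem 3. The constant $C$ does not depend on $n$ or $\theta$.

*Condition* A1. Equation (1) holds, and $\|H_\theta^{-1}\|\le C$ for every $\theta$.

*Condition* A2. On the ball of radius $1/C$ about $\beta_0$, the function $g$ is twice continuously differentiable in $\beta$. On this ball $g$ and its first two derivatives are bounded in norm by a function $\Gamma_\theta(z)$ with $E\{\Gamma_\theta(z)^2\}\le C$.

*Condition* A3. The initial estimate depends only on the auxiliary subjects, and $\tilde\beta-\beta_0=O_{\rm p}(v^{-1/2})$.

*Condition* A4. The vector $\lambda$ is an allocation, $\sum_{k:a_k>0}a_k^2/\lambda_k\le C/n$, and $n\sum_ka_k/(n-k)=o(B)$.

### *Proof of Theorem* 1

Sums over $k$ are restricted to $a_k>0$, and $\|\cdot\|$ denotes the $L^2$ norm. Let $h_k(z_0;z_1,\ldots,z_k)$ be $\varphi_{\theta_k(z_1,\ldots,z_k)}(z_0)$ averaged over the orderings of $z_1,\ldots,z_k$ and the randomness of the learner. By Jensen's inequality $\|h_k\|^2\le V_k$, and by (1) $h_k$ integrates to zero in $z_0$.

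The Hoeffding decomposition in the last $k$ arguments can be written as
$$h_k=\sum_{d=0}^k\binom kd^{-1}\sum_{\#S=d}f_{kd}(z_0;z_S),\qquad \sum_{d=0}^k\binom kd^{-1}\|f_{kd}\|^2=\|h_k\|^2\le V_k. \tag{A1}$$
Here $f_{kd}$ is symmetric in its last $d$ arguments and integrates to zero in each of them. It is a linear combination of partial integrals of $h_k$ over the training arguments, so it also integrates to zero in $z_0$.

Let $\bar f_{kd}$ be its symmetrization in all $d+1$ arguments. This integrates to zero in each argument, and $\|\bar f_{kd}\|\le\|f_{kd}\|$. Averaging (A1) over the sample gives
$$U_k=\sum_{d=0}^k\binom n{d+1}^{-1}\sum_{\#T=d+1}\bar f_{kd}(z_T),$$
where $T$ ranges over subsets of $\{1,\ldots,n\}$. The terms have mean zero, and terms with different $T$ are orthogonal. By the Cauchy–Schwarz inequality,
$$
\begin{aligned}
E\Big|\sum_ka_kU_k\Big|^2&=\sum_d\binom n{d+1}^{-1}\Big\|\sum_{k\ge d}a_k\bar f_{kd}\Big\|^2\\
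&\le\sum_d\binom n{d+1}^{-1}\Big\{\sum_{k\ge d}\lambda_k\binom kd\Big\}\Big\{\sum_{k\ge d}\frac{a_k^2}{\lambda_k}\binom kd^{-1}\|f_{kd}\|^2\Big\}.
\end{aligned}
$$
Now (3) and (A1) give (4). With $a_k=\lambda_kI_k/J$ and $V_k\le1/I_k$, the bound is at most $\sum_k\lambda_kI_k/J^2=1/J$. ∎

### *Proof of Theorem* 2

*Step* 1: *the model.* Take coefficients $b_0,\ldots,b_{n-1}$ attaining (2), and increase each by $\eta>0$. Then
$$F(k)=\sum_db_d\binom kd\ge I_k+\eta,\qquad\sum_db_d\binom n{d+1}\le J+2^n\eta .$$

Fix an integer $M>n$ and a number $\tau>0$. Let $\mathcal A$ be the collection of subsets of $\{\pm1,\ldots,\pm M\}$, including the empty set, that have at most $n-1$ elements, all with different absolute values. For $A\in\mathcal A$, let $\bar A$ be the set of these absolute values and ${\rm sgn}(A)$ the product of the signs.

The nuisance parameter $\xi$ has three kinds of coordinates, to which we give independent centred normal priors:

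* $N_T$, for $T\subset\{1,\ldots,M\}$ with $1\le\#T\le n$, with variance $1/b_{\#T-1}$;
* $\nu(A,j)$, for $A\in\mathcal A$ and $j\in\bar A$, with variance $M^{1/2}$;
* $\kappa(q,A,j)$, for $A\in\mathcal A$, $q\in A$ and $1\le j\le M$, with variance $\tau^2$.

For $j\notin\bar A$, define $\nu(A,j)={\rm sgn}(A)N_{\bar A\cup\{j\}}$. Independently, give $\beta$ the prior $N(0,\Omega^2)$.

Given $(\beta,\xi)$, a subject draws a label $\ell$ uniformly from $\{\pm1,\ldots,\pm M\}$ and an independent random sign $\zeta$. Its responses are
$$
\begin{aligned}
y_A&=\beta+{\rm sgn}(\ell)\Big\{\nu(A,|\ell|)+\sum_{q\in A}\kappa(q,A,|\ell|)\Big\},& y_j&={\rm sgn}(\ell)\,1(|\ell|=j),\\
y_{qAj}&=\zeta\,1(\ell=q)\,\kappa(q,A,j),& y_*&=\zeta,
\end{aligned}
$$
with one node for each value of the indices. The variables ${\rm sgn}(\ell)$, $|\ell|$ and $\zeta$ are independent. Hence, for every $(\beta,\xi)$, each $y_A$ has mean $\beta$ and all other nodes have mean zero. This is a common-design linear model, with $x$ equal to one at the nodes $y_A$ and zero elsewhere.

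*Step* 2: *the learner.* A subject's responses reveal its label $q$ and all the numbers $\kappa(q,\cdot,\cdot)$. Suppose that the $k$ pilot labels have different absolute values, and let $S_0$ be the set of them. Put
$$w_A=\frac{b_{\#A}}{F(k)}\quad(A\subset S_0),\qquad w_j=-\sum_{A\subset S_0}w_A\sum_{q\in A}\kappa(q,A,j),$$
and give all other nodes weight zero. If two absolute values coincide, put weight one on $y_\emptyset$ and zero elsewhere. In both cases $w^{\rm T}x=1$.

In the first case the terms in $\kappa$ cancel for a new subject, leaving $w^{\rm T}y-\beta={\rm sgn}(\ell)X_{|\ell|}$, where $X_j=\sum_{A\subset S_0}w_A\nu(A,j)$. The variance given the pilot is therefore $M^{-1}\sum_jX_j^2$.

The sets $\bar A\cup\{j\}$, for $A\subset S_0$ and $j\notin\bar S_0$, are all different. Under the prior, the $X_j$ with $j\notin\bar S_0$ are thus independent centred normal variables with variance
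$$\sum_{A\subset S_0}w_A^2/b_{\#A}=1/F(k).$$
Each of the other $k$ variables is a convex combination of values of $\nu$, so its second moment is at most $\max(M^{1/2},1/\eta)$.

The second case has probability at most $n^2/M$, and in it the variance has prior mean $1/b_0$. It follows that, for fixed $n$ and $\eta$, the prior mean of $|V_k-1/F(k)|$ is $O(M^{-1/2})$. Note that $V_k$ depends on neither $\beta$ nor $\kappa$.

*Step* 3: *the information in $n$ subjects.* Condition on their labels $\ell_i$ and signs $\zeta_i$. Except on an event of probability at most $n^2/M$, the labels have different absolute values. Assume this, and let $S$ be the set of labels.

The array $Y(\beta,\xi)$ of the observed nodes $y_A$ and $y_{qAj}$ is linear in $(\beta,\xi)$. We construct a nuisance value $\xi^*$, depending only on the labels, such that $Y(0,\xi^*)=Y(1,0)$. Its coordinates are as follows.

* For nonempty $A\subset S$, set $N_{\bar A}={\rm sgn}(A)$.
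* For $A\in\mathcal A$ with $A\subset S$, and $\ell_i\in A$, set $\nu(A,|\ell_i|)={\rm sgn}(\ell_i)$.
* Set all other $N_T$, and all other $\nu(A,j)$ with $j\in\bar A$, to zero. Every $\nu(A,j)$ now lies in $\{-1,0,1\}$.
* For each $A\in\mathcal A$ not contained in $S$, choose one $q\in A\setminus S$ and set $\kappa(q,A,|\ell_i|)={\rm sgn}(\ell_i)-\nu(A,|\ell_i|)$ for $i=1,\ldots,n$. Set all other values of $\kappa$ to zero.

To verify the identity, note first that every observed $y_{qAj}$ vanishes at $\xi^*$, because $\kappa(q,\cdot,\cdot)=0$ for $q\in S$. If $A\subset S$ and $\ell_i\notin A$, subject $i$ has
$$y_A={\rm sgn}(\ell_i)\,{\rm sgn}(A)\,{\rm sgn}(A\cup\{\ell_i\})=1 .$$
If $A\subset S$ and $\ell_i\in A$, then $y_A=1$ by the second item. If $A\not\subset S$, then $y_A=1$ by the fourth.

Thus $Y(\beta,\xi)=Y(0,\xi+\beta\xi^*)$, and the data are a function of the labels, the signs and $\xi+\beta\xi^*$. Given these, $\beta$ is normal. Its precision is $\Omega^{-2}$ plus the sum of the squared coordinates of $\xi^*$, each divided by its prior variance. This is at most
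$$J_1=\Omega^{-2}+J+2^n\eta+n2^nM^{-1/2}+4n(\#\mathcal A)\tau^{-2}.$$
A normal variable gives the most probability to the interval of given length that is centred at its mean. Hence, on average over the prior, every estimator satisfies
$$ {\rm pr}(|\check\beta-\beta|\le t)\le2\Phi(tJ_1^{1/2})-1+n^2/M\qquad(t>0). \tag{A2}$$

*Step* 4: *conclusion.* Let $\mathcal P$ consist of the distributions for which $V_k\le1/(I_k+\eta/2)$ for all $k$, and for which $\beta$ and all coordinates of $\xi$ are at most $R$ in absolute value. Choose first $\eta$ small, then $M$ large, then $\tau$ and $\Omega$ large, and finally $R$ large. This makes $J_1$ arbitrarily close to $J$ and $n^2/M$ arbitrarily small. By Step 2, it also makes the prior probability of $\mathcal P$ arbitrarily close to one.

For any $\epsilon'>0$, (A2) therefore gives a prior on $\mathcal P$ under which
$${\rm pr}(|\check\beta-\beta|\le t)\le2\Phi(tJ^{1/2})-1+\epsilon'\qquad(t>0).$$
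This proves (6). Under the same prior, the mean squared error is at least
$$\int_0^\infty2t\,\{2-2\Phi(tJ^{1/2})-\epsilon'\}_+\,{\rm d}t,$$
which tends to $1/J$ as $\epsilon'\to0$. This proves (5). ∎

### *Proof of Corollary* 1

Start from the family just constructed, and let $R'$ bound all its responses. For small $\delta$, replace each node $y_j$ by $r$ binary nodes, all conditionally independent, with success probability $\mu(0)+\delta\mu'(0)y_j$. Since $x_j\in\{0,1\}$, their marginal mean is $\mu(\delta x_j\beta')$, where
$$\beta'=\delta^{-1}\mu^{-1}\{\mu(0)+\delta\mu'(0)\beta\}.$$
As $\delta\to0$, $\beta'-\beta\to0$ uniformly over $\mathcal P$. The binary data are a randomization of the original data, so (5) and (6) hold for $\beta'$ with an arbitrarily small increase in $\epsilon$.

Let $\tilde y_j$ be the average of the $r$ replicates, minus $\mu(0)$, divided by $\delta\mu'(0)$. Then $E(\tilde y\mid y)=y$, and $\tilde y-y\to0$ in mean square as $r\to\infty$, uniformly over $\mathcal P$.

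Apply the earlier learner to $\tilde y$, after rounding the label and sign nodes to $\{-1,0,1\}$ and truncating the others at $\pm R'$. If the rounded pattern is not one that the model can produce, use $y_\emptyset$ alone. The resulting weights are bounded, and their difference from the earlier weights tends to zero in probability, uniformly over $\mathcal P$.

The estimating function $w^{\rm T}\{\tilde y-E_{\beta'}(\tilde y)\}$ has sensitivity $\mu'(\delta\beta')/\mu'(0)$. Letting $r\to\infty$ and then $\delta\to0$, each $V_k$ therefore converges uniformly to its earlier value. That value is at most $1/(I_k+\eta/2)$, so compatibility is preserved. ∎

### *Proof of Corollary* 2

For (i), note that $\binom n{d+1}=n\binom{n-1}d/(d+1)$. The vector with $\lambda_k=n/c_{n,k}$, $\lambda_0=n-\lambda_k$ and other entries zero is thus an allocation, and it has the stated value. If $d$ attains the maximum defining $c_{n,k}$, then
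$$F(j)=I_0+(I_k-I_0)\binom jd\Big/\binom kd$$
is an absolutely monotone majorant whose area has the same value. Both are therefore optimal.

The term $d=1$ in $c_{n,k}$ is $2k/(n-1)$, and the general term is at most $(d+1)\{k/(n-1)\}^d$. Since $(d+1)2^{-d}\le1$, the threshold follows. The same bound justifies passing to the limit when $k/n\to\rho<1$.

For (ii), by (i) the vector with mass $n$ at $(n-1)/2$ is an allocation. A supporting line of $I$ at that point has nonnegative slope and intercept. It is thus an absolutely monotone majorant, and its area is $nI_{(n-1)/2}$.

Part (iii) is immediate from (2). ∎

### *Proof of Theorem* 3

For functions $f_\theta(z)$ that may depend on the auxiliary sample, write
$$\mathbb M(f)=B^{-1}\sum_r(n-k_r)^{-1}\sum_{i\notin S_r}f_{\theta^{(r)}}(z_i),$$
and let $\bar{\mathbb M}(f)$ be its expectation given all the data.

Suppose that each $f_\theta$ has mean zero in $z$. Let $e_k$ be the second moment of $f_\theta(z_0)$ when $\theta$ is learned from $k$ subjects, conditionally on the auxiliary sample. Theorem 1 and the conditional independence of the $B$ draws give, under the same conditioning,
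$$E|\bar{\mathbb M}(f)|^2\le\sum_k\frac{a_k^2e_k}{\lambda_k},\qquad E|\mathbb M(f)-\bar{\mathbb M}(f)|^2\le\frac1B\sum_k\frac{a_ke_k}{n-k}. \tag{A3}$$

Put $\Delta=\tilde\beta-\beta_0$. By Condition A3, it suffices to work on the event $|\Delta|\le C_1v^{-1/2}$, with $C_1$ fixed but arbitrary. On this event, Condition A2 shows that $\|\hat H_\theta-H_\theta\|^2$ has expectation $O(1/v)$, uniformly in $\theta$.

Considering separately whether or not $\|\hat H_\theta-H_\theta\|\le1/(2C)$, we find that, for large $n$,
$$\|D_\theta-H_\theta^{-1}\|\le C_2(\log n)\|\hat H_\theta-H_\theta\|.$$
The expectation of $\|D_\theta-H_\theta^{-1}\|^2$ on the event is therefore $O(v^{-1}\log^2n)$. This also holds for a learned $\theta$, which is independent of the auxiliary sample.

Let $g$ and $\dot g$ denote the estimating function and its derivative at $\beta_0$. Taylor expansion of (7) gives
$$
\begin{aligned}
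\hat\beta-\beta_0={}&\mathbb M(\varphi)+\mathbb M\{(D-H^{-1})g\}\\
&+\big[\mathbb M\{(D-H^{-1})\dot g\}+\mathbb M\{H^{-1}(\dot g+H)\}\big]\Delta+O_{\rm p}(v^{-1}\log n).
\end{aligned}
$$
By (A3) and Condition A4, the first term is $\sum_ka_kU_k+o_{\rm p}(n^{-1/2})$ and the second is $o_{\rm p}(n^{-1/2})$. Inside the brackets, the first term is $O_{\rm p}(v^{-1/2}\log n)$ by a first-moment bound, and the second is $O_{\rm p}(n^{-1/2})$ by (A3). Since $v^{-1}\log n=o(n^{-1/2})$, the result follows. ∎

### *Proof of Theorem* 4

Given the pilot, the variance of $w^{\rm T}y$ is at most $\sigma^2+m^{-1}\sum_j(t_j-\hat t_j)^2$. With $\bar e_j$ the average pilot error at leaf $j$,
$$t_j-\hat t_j=\{s_j(t_j-\beta)-(1-s_j)\sigma\bar e_j\}-s_j(\bar y_0-\beta).$$
The counts $n_j$ have a common binomial distribution, and $s_j^2+(1-s_j)^2\sigma^2/n_j=s_j$, the second term being zero when $n_j=0$. The mean square of the expression in braces, averaged over $j$, is therefore at most $E(s_1)$, which tends to $s(\rho\alpha)$. The last term has mean square at most $(1+\sigma^2)/k$. Minkowski's inequality gives the first bound.

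For the second bound, fix $0<\omega<1$. Let $\psi\sim N(0,1)$ and, given $\psi$, let the $t_j$ be independent $N(\psi,\omega^2)$. The prior probability of $\mathcal P_m$ tends to one.

Let $\bar s$ be the average over leaves of $\sigma^2/(\sigma^2+\omega^2n_j)$, where the counts now refer to all $n$ subjects. Given the data and $\psi$, the parameter $\beta$ is normal with variance $\omega^2\bar s/m$, and its mean is linear in $\psi$ with slope $\bar s$. The posterior precision of $\psi$ is $1+m(1-\bar s)/\omega^2$. Hence the posterior of $\beta$ is normal, with variance
$$\frac{\omega^2\bar s}m+\frac{\bar s^2}{1+m(1-\bar s)/\omega^2}.$$

Changing one subject changes $\bar s$ by at most $2/m$. Thus $\bar s$ converges in probability to $s_\omega=E\{\sigma^2/(\sigma^2+\omega^2N)\}$, where $N$ is Poisson with mean $\alpha$. It follows that $n$ times the posterior variance converges in probability to $\alpha\omega^2s_\omega/(1-s_\omega)$. As in Step 4 above, condition the prior on $\mathcal P_m$ and integrate the tail probabilities, using Fatou's lemma. Letting $\omega\to1$ gives the second bound.

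Finally, put $\gamma=1/(1+\sigma^2)$. As $\alpha\to0$,
$$s(\alpha)=1-\gamma\alpha+\gamma^2\alpha^2/(1+\gamma)+O(\alpha^3).$$
The two bounds are therefore $\gamma^{-1}-\gamma\rho\alpha+O(\alpha^2)$ and $\gamma^{-1}-\gamma\alpha/(1+\gamma)+O(\alpha^2)$. The second is the larger for small $\alpha$ when $\rho>1/(1+\gamma)=(1+\sigma^2)/(2+\sigma^2)$. ∎
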